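# A Sum–Product Theorem for Bayes' Rule: Learning Unconfounded Discrete Causal Graphs from Diverse Data without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-domain invariances can orient causal edges even when every domain has its own graph. Existing guarantees of this kind assume faithfulness, which forbids accidental independences and invariances. We show that enough diversity can replace this assumption. The reason is a sum–product theorem for Bayes' rule. If $m$ positive distributions of a $k$-valued cause are combined with $m$ positive invertible mechanisms, then one of the two anticausal factors takes $\Omega(m^{1+c})$ values, where $c=c(k)>0$. This holds for every choice of parameters.

A weighted form of the theorem lets us recover the whole DAG of a domain by counting invariances. We assume no latent confounders, a common finite alphabet, positive mechanisms drawn from finite libraries, and an invertibility condition on each edge. The graphs need not share a causal order. Suppose that a fixed row of each cause's mechanism can be guessed from the other mechanisms with probability at most $\alpha$, and that dependence between mechanisms is bounded by a small power of $1/\alpha$. Then, for a fixed number of variables and enough domains, the error probability is polynomially small in $\alpha$. For binary variables with bounded Markov blankets and margins on the individual mechanisms, polynomial time and sample size suffice, uniformly over all cancellations between mechanisms. The error rate in $\alpha$ and the permitted dependence are optimal up to their exponents.

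## 1 Introduction

Hospitals, laboratories and regions often run on different combinations of a limited stock of mechanisms. Two hospitals may use the same assay and different treatment protocols, while a third treats first and tests afterwards. Anonymous (2027) asks how much causal knowledge such diverse data contain. That work shows that a conditional distribution shared by two domains can orient edges in both, even if their graphs disagree about the causal order.

Its guarantee assumes *inv-faithfulness*: every observed independence and invariance has a graphical explanation. This becomes more demanding as domains accumulate, because every new pair is another opportunity for a coincidence. We ask whether diversity can itself make the conclusions reliable, whatever coincidences the parameters contain.

Two examples show the difficulty. First, coincidences within a domain can recur in every domain. Let
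$$X=Z\oplus E_1,\qquad Y=X\oplus Z\oplus E_2,$$
where $Z,E_1,E_2$ are independent bits whose means vary across domains within $[0.1,0.4]$. Then $Y\perp\!\!\!\perp Z$ in all domains. The collider rule reports $Z\to X\leftarrow Y$, although $X$ causes $Y$.

Second, accidental invariances can be about as common as real ones. Let $X\to Y$ be binary, and let domain $(i,j)\in[m]^2$ use the $i$-th cause distribution and the $j$-th mechanism.

- **Sums.** Take $P(X=1)=ih$ and $P(Y=1\mid x)=(x+jh)/2$, with $h=1/(m+1)$. Then $P(Y)$ depends only on $i+j$.
- **Products.** Give $X$ the odds $r^i$, with $r=2^{1/m}$. Give the outcomes $Y=0,1$ the likelihood ratios $r^j/4$ and $2r^j$. Then $P(X\mid Y)$ depends only on $i+j$.

Either anticausal factor can therefore imitate a reused mechanism, taking only $2m-1$ values on $m^2$ domains. However, the first imitation uses arithmetic progressions and the second uses geometric progressions. The sum–product phenomenon (Erdős & Szemerédi, 1983) says that these two kinds of structure are incompatible. We prove that the two anticausal factors can never imitate mechanisms at the same time, and we use this to learn graphs.

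Our main contributions are:

- We prove a sum–product inequality for Bayes' rule on positive invertible $k\times k$ tables, with constants depending only on $k$ (Theorem 3.2).
- We give an algorithm that recovers each domain's DAG with high probability, without faithfulness or a common causal order (Theorem 5.2). It applies to unconfounded discrete models with invertible edges whose mechanisms are reused, diverse, and not too dependent.
- For binary variables with bounded Markov blankets and margins on individual mechanisms, we prove polynomial sample and time bounds that are uniform over all cancellations (Theorem 5.4).
- We show that the polynomial error rate and the polynomial limit on dependence are necessary (Proposition 6.1).

## 2 Background and Related Work

**Causal Bayesian Network (CBN):** Let $\mathbf V$ be a set of $n$ variables with values in $\{0,\dots,k-1\}$. A *mechanism* $\theta_X$ consists of a parent set $Pa(X)$ and a strictly positive table $\theta_X(x\mid pa)$. A *domain* is a tuple $\theta=(\theta_X)_{X\in\mathbf V}$ whose parent sets form a DAG $\mathcal G$. Its distribution is $P=\prod_X\theta_X$. There are no latent confounders.

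The *Markov blanket* of $X$ consists of its parents, its children, and their other parents. A set $\mathbf U$ is *ancestral* if it contains the parents of its members. The marginal on such a set is the CBN with graph $\mathcal G[\mathbf U]$ and the same mechanisms. A *sink* is a variable without children.

**Related work:** Mechanism changes have been used for discovery since Tian & Pearl (2001) and Peters et al. (2016). Huang et al. (2020) and Guo et al. (2023) exploit independent changes. Perry et al. (2022) score a graph by counting changed conditionals, and our statistic is closest to theirs. These three approaches use a common graph or template and a faithfulness condition.

Mascaro & Castelletti (2023) and Anonymous (2027) allow edge reversals and assume faithfulness. Chang & Taskin (2026) allow different graphs with a common order. Montagna & Locatello (2026) identify one graph from shifts in its noise terms. Mazaheri et al. (2026) weaken faithfulness by using interventions. Uniform guarantees for constraint-based methods usually rest on strong faithfulness (Zhang & Spirtes, 2003), which is restrictive (Uhler et al., 2013).

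Janzing & Schölkopf (2010) observed that combining a few cause distributions with a few mechanisms *generically* produces many anticausal factors. Theorem 3.2 is a worst-case version of that observation. It concerns point masses. For densities, both factorizations can be independent, as under Dirichlet laws (Geiger & Heckerman, 1997; Rusakov & Geiger, 2001).

Our proofs borrow two strategies from additive combinatorics. Combining a Freiman-type theorem with bounds for unit equations goes back to Chang (2006); see also Mudgal (2024). Counting incidences with translated curves is due to Elekes (1997) and Elekes et al. (2000), and partitioning a grid for this purpose follows Solymosi & Tardos (2007).

**Notations:** We write $\theta_{-X}$ for all mechanisms other than $\theta_X$, and $\mathbf 0$ for an all-zero configuration. The *reference row* of $X$ is $\theta_X(\cdot\mid\mathbf 0)$. In $\theta_Y(y\mid x,\mathbf 0)$, the parent $X$ has value $x$ and the other parents are zero. A *weight* is a nonnegative function whose values sum to at most one.

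## 3 Counting Mechanisms in Both Directions

We begin with two variables. No probability model for the domains is needed here.

**Definition 3.1.** A *table* is a strictly positive joint distribution $T$ of two $k$-valued variables $X,Y$. It is *invertible* if it is invertible as a matrix. Its four *factors* are
$$T_1=T(X),\qquad T_2=T(Y\mid X),\qquad T_3=T(Y),\qquad T_4=T(X\mid Y).$$

For $k=2$, a table is invertible exactly when $X$ and $Y$ are dependent.

**Theorem 3.2 (Sum–product inequality for Bayes' rule).** *For every $k\ge2$ there are $c_0\in(0,1]$ and $C_0$ such that all weights $p_1,\dots,p_4$ satisfy*
$$\sum_{T\text{ invertible}}\sqrt{p_1(T_1)\,p_2(T_2)\,p_3(T_3)\,p_4(T_4)}\;\le\;C_0\,\|p_1\|_\infty^{c_0}.\tag{1}$$

The left side measures the overlap between an arbitrary discrete product law in the direction $X\to Y$ and one in the direction $Y\to X$. The overlap is small as soon as no single distribution of $X$ has large weight.

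**Corollary 3.3.** *Combine $m$ positive distributions of $X$ with $m$ positive invertible conditionals of $Y$ given $X$. On any set of $\beta m^2$ resulting tables, at least one of $T(Y)$ and $T(X\mid Y)$ takes $\beta m^{1+c_0}/C_0$ or more values.*

*Proof.* If both take at most $M$ values, use the constant weights $1/m,1/m,1/M,1/M$ in (1). This gives $\beta m/M\le C_0m^{-c_0}$. ∎

## 4 Diverse Populations

We observe $K$ domains drawn independently from an unknown law $\Pr$, the *population*. Domain $i$ has graph $\mathcal G^{(i)}$ and distribution $P^{(i)}$. The learner is not told which domains share a graph or a mechanism.

**Assumption 4.1 (Reused mechanisms with active edges).** Each $\theta_X$ belongs to an unknown library of at most $m$ mechanisms. For every edge $X\to Y$, the matrix $(\theta_Y(y\mid x,\mathbf 0))_{x,y}$ is invertible. Markov blankets have at most $b$ members, where $b\ge1$.

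The edge condition concerns one mechanism at a time. For binary variables it says that $X$ affects $Y$ when the other parents of $Y$ are zero. Taking $b=n-1$ leaves the graphs unrestricted. Let $R\le\min\{(n+1)^b,2^n\}$ be the number of subsets of $\mathbf V$ of size at most $b$.

**Assumption 4.2 (Diversity).** There is $\alpha\in(0,1]$ such that, for every $X$ and every function $g$,
$$\Pr\big(X\text{ has a child and }\theta_X(\cdot\mid\mathbf 0)=g(\theta_{-X})\big)\le\alpha.$$

**Assumption 4.3 (Bounded dependence).** There is $L\ge1$ such that, for every $X$, some weights $\pi_X,\rho_X$ satisfy
$$\Pr(\theta)\le L\,\pi_X(\theta_X)\,\rho_X(\theta_{-X})\quad\text{for all }\theta.$$

For example, draw a graph from any law. Then draw the tables independently, from laws that depend only on the variable and its parent set and that give each reference row probability at most $\alpha$. Both assumptions hold with $L\le R$, by taking $\pi_X$ to be the average over parent sets.

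Independence is not required. Mixing $J$ such populations multiplies $L$ by at most $J$. Restricting to an adversarially chosen set of domains of probability $s$ multiplies $L$ and $\alpha$ by at most $1/s$.

None of the assumptions restricts algebraic relations between different mechanisms. The examples of Section 1 satisfy them with $L=1$ and $\alpha=1/m$ when each mechanism is drawn independently and uniformly from $m$ choices.

## 5 Learning from Diverse Data

Fix a domain $i$, variables $X\ne Y$, and a set $\mathbf A\subseteq\mathbf V\setminus\{X,Y\}$. Every domain $i'$ has a table $T^{(i')}=P^{(i')}(X,Y\mid\mathbf A=\mathbf 0)$. For $j=1,\dots,4$, let $I_j$ be the number of domains $i'\ne i$ with $T^{(i')}_j=T^{(i)}_j$. Pairwise invariance tests determine these counts.

**Definition 5.1.** The *evidence* for $X\to Y$ given $\mathbf A$ is
$$\operatorname{ev}(X\to Y\mid\mathbf A)=\frac{I_1I_2}{(I_3+1)(I_4+1)}.$$
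For $X\in\mathbf U$, a set $\mathbf B\subseteq\mathbf U\setminus\{X\}$ with $|\mathbf B|\le b$ *screens $X$ in $\mathbf U$* if $X\perp\!\!\!\perp\mathbf Z\mid\mathbf B$ holds in $P^{(i)}$ for every $\mathbf Z\subseteq\mathbf U\setminus(\mathbf B\cup\{X\})$ with $|\mathbf Z|\le b$.

The algorithm repeatedly removes the variable with the least evidence of having a child.

**Algorithm 1** Sink Removal by Invariance Counts

> **Input:** Distributions $(P^{(i')})_{i'\in[K]}$, a domain $i$, the bound $b$
>
> Initialize $\mathbf U\leftarrow\mathbf V$. While $\mathbf U\neq\emptyset$:
>
> 1. For each $X\in\mathbf U$, let $s(X)$ be the maximum of $\operatorname{ev}(X\to Y\mid\mathbf B\setminus\{Y\})$ over all $\mathbf B$ that screen $X$ in $\mathbf U$ and all $Y\in\mathbf B$. An empty maximum is zero.
> 2. Choose $X\in\mathbf U$ minimizing $s(X)$.
> 3. Record a smallest set that screens $X$ in $\mathbf U$ as its parents, and remove $X$ from $\mathbf U$.
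>
> **Output:** The DAG with the recorded parent sets

**Theorem 5.2.** *Under Assumptions 4.1–4.3, for each $i\in[K]$, Algorithm 1 returns exactly $\mathcal G^{(i)}$ except with probability at most*
$$C\,n^2R\left(\sqrt L\,\alpha^{c}+\frac{m^{b+1}}{K}\right),$$
*where $c,C>0$ depend only on $k$.*

The same quantity bounds the expected fraction of domains whose graph is wrong. The probability is over the sampling of domains only, so the libraries may be adversarial. The algorithm does not need to know $m$, $\alpha$ or $L$.

With finite samples, nearly equal conditionals look equal, and Theorem 5.2 alone gives no uniform sample size. For binary variables we prove a robust version. Its margins involve only the true mechanisms.

**Assumption 5.3 (Margins).** The variables are binary, and there are $\tau,\gamma\in(0,1/2]$ such that:

1. all mechanism entries lie in $[\tau,1-\tau]$;
2. every edge $X\to Y$ has $|\theta_Y(1\mid1,\mathbf 0)-\theta_Y(1\mid0,\mathbf 0)|\ge\tau$;
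3. at any configuration of the other variables, two mechanisms in the library of $Y$ give probabilities of $Y=1$ that are either equal or at least $\gamma$ apart.

The *empirical algorithm* uses $N$ independent samples from each domain and makes two changes. It accepts $X\perp\!\!\!\perp\mathbf Z\mid\mathbf B$ when the estimates of $P(X\mid\mathbf B,\mathbf Z)$ and $P(X\mid\mathbf B)$ differ everywhere by less than $\tau/4$. It also draws one shift $\omega$ uniformly from $[0,\varepsilon)$, and compares factors after replacing each estimated log-odds $z$ by $\lfloor(z+\omega)/\varepsilon\rfloor$.

**Theorem 5.4.** *There are absolute constants $c,C>0$ with the following property. Suppose Assumptions 4.1–4.3 and 5.3 hold. Let $\delta\in(0,1)$, $\varepsilon=(\gamma\tau^b)^C$ and $N\ge(KnR/(\delta\varepsilon))^C$. Then, for each $i$, the empirical algorithm returns exactly $\mathcal G^{(i)}$ except with probability at most*
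$$\delta+C\,n^2R\left(\tau^{-Cb}\sqrt L\,\alpha^{c}+\frac{m^{b+1}}{K}\right).$$
*Its running time is polynomial in $K,N,n,R$.*

Fix $b$ and $\tau$. For error $O(\delta)$, it suffices that $1/\alpha$ exceed a fixed polynomial in $n,L,1/\delta$. The number of domains, the sample size and the running time can then be polynomial in $n,m,1/\gamma,1/\delta$. Exact and approximate cancellations are allowed in every domain.

## 6 Limits of the Guarantee

**Proposition 6.1.** *Let $h\ge2$. For two binary variables, there are populations satisfying Assumption 4.1 with each of the following properties.*

1. *Assumptions 4.2 and 4.3 hold with $\alpha=1/(2h)$ and $L=2$, yet every procedure misidentifies a given domain's graph with probability at least $\alpha$.*
2. *Two populations with $\alpha=1/h$ and $L=1/\alpha$ induce the same law of $P$. One has $X\to Y$ in all domains, and the other has $Y\to X$.*
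3. *The same ambiguity occurs with $L=1$, a constant cause distribution, and $h$ equally likely effect mechanisms.*

Thus the error cannot decay faster than polynomially in $\alpha$. Dependence up to $L=\alpha^{-c}$ is tolerable, while $L=\alpha^{-1}$ is not. Diversity of effects cannot replace diversity of causes.

Theorem 3.2 also fails for real-valued variables. Let $X\sim\mathcal N(i,1)$ and $Y\mid X\sim\mathcal N(X+j,1)$, with $i,j\in[m]$. Then $P(Y)$ depends only on $i+j$, and $P(X\mid Y)$ only on $i-j$.

## 7 Conclusion

For positive invertible tables, at most one direction of Bayes' rule can build a large and diverse collection from few parts. Under Assumptions 4.1–4.3, this asymmetry identifies domain-specific DAGs without faithfulness. For binary variables with margins, it does so from polynomially many samples.

Our hypotheses are incomparable with those of Anonymous (2027), which allow latent confounders and as few as two domains. We have not optimized the exponents. They are small, so the bounds do not establish good performance for modest libraries. Sharp exponents, unequal alphabets, and polynomial sample bounds for $k>2$ remain open.

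## A Proofs

### A.1 Proof for Theorem 3.2

We first reduce the weighted inequality to a counting statement. The reduction uses abstract labels so that it also applies after rounding.

**Lemma A.1.** *Let $\mathcal Q$ be a finite set of quadruples $\ell=(\ell_1,\dots,\ell_4)$, partitioned into classes. Let $D\ge1$ and $\eta\in(0,1]$, and suppose:*

- *(W1) each second label and each fourth label occurs in at most $D$ classes;*
- *(W2) in a class, at most $D$ quadruples have prescribed labels in any two given positions;*
- *(W3) a subset of a class with at most $M$ labels in each position has at most $DM^{2-\eta}$ elements.*

*Then all weights $p_1,\dots,p_4$ satisfy*
$$\sum_{\ell\in\mathcal Q}\ \prod_{j=1}^4\sqrt{p_j(\ell_j)}\le C_\eta D^2\|p_1\|_\infty^{\eta/16}.$$

*Proof.* Let $\mathcal S$ be a subset of one class whose four numbers of labels are bounded, in some order, by $s_1\le s_2\le s_3\le s_4$. Then $|\mathcal S|\le Ds_1s_2$ and $|\mathcal S|\le Ds_4^{2-\eta}$. Since $s_1s_2\le s_3^2$,
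$$|\mathcal S|^4\le D^4(s_1s_2)^3s_4^{2-\eta}\le D^4(s_1s_2s_3s_4)^2s_4^{-\eta}.$$
Hence $|\mathcal S|\le D(s_1s_2s_3s_4)^{1/2-\eta/16}$.

Group the labels in position $j$ by the integer $i_j\ge1$ for which $2^{-i_j}<p_j\le2^{1-i_j}$. Such a group has at most $2^{i_j}$ labels. The sum over one class is therefore at most
$$4D\sum_{i_1,\dots,i_4:\ 2^{-i_1}<\|p_1\|_\infty}2^{-\eta(i_1+\dots+i_4)/16}\le C_\eta D\|p_1\|_\infty^{\eta/16}.$$

Let $a_\kappa$ and $a'_\kappa$ be the total $p_2$-weight and $p_4$-weight of the labels that occur in class $\kappa$. Normalizing $p_2$ and $p_4$ on those labels improves the last bound by the factor $\sqrt{a_\kappa a'_\kappa}$. By (W1) and Cauchy–Schwarz, $\sum_\kappa\sqrt{a_\kappa a'_\kappa}\le D$. ∎

To verify (W3) we use two known results.

**Theorem A.2.** *There is an absolute constant $C$ with the following property. Let $A,B$ be subsets of a torsion-free abelian group, each of size at most $M$, and let $\Delta\ge2$. Suppose at least $M^2/\Delta$ pairs in $A\times B$ have their sum in a fixed set of size at most $M$. Then some $A'\subseteq A$ with $|A'|\ge\Delta^{-C}M$ generates a subgroup of rank at most $C\log\Delta$.*

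This combines the following statements. The Balog–Szemerédi–Gowers theorem (Tao & Vu, 2006, Theorem 2.29), with the Plünnecke–Ruzsa inequalities, gives $A''\subseteq A$ with $|A''|\ge\Delta^{-O(1)}M$ and $|A''+A''|\le\Delta^{O(1)}|A''|$. The group generated by $A''$ is some $\mathbb Z^d$. By Gowers et al. (2025, Theorem 1.3), a finite subset of $\mathbb Z^d$ with doubling at most $J$ has a subset of relative size at least $J^{-O(1)}$ and affine dimension $O(\log J)$.

**Theorem A.3 (Evertse et al., 2002, Theorem 1.1).** *Let $c_1,\dots,c_t\in\mathbb C^*$, and let $\Gamma$ be a subgroup of $(\mathbb C^*)^t$ of rank $r$. The equation $\sum_jc_jz_j=1$ has at most $\exp((6t)^{3t}(r+1))$ solutions $z\in\Gamma$ for which no nonempty subsum of the left side vanishes.*

*Proof of Theorem 3.2.* It suffices to bound the sum over a finite set of invertible tables. Label each table by its four factors. Put two tables in the same class if they differ by positive row and column scalings. Each of $T_2$ and $T_4$ determines the class, so (W1) holds with $D=1$.

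*Coordinates on a class.* Fix a class and a positive invertible matrix $W$ in it. Let $\mathbb T=\mathbb R_{>0}^k/\mathbb R_{>0}$. This is a torsion-free group under coordinatewise multiplication $\odot$. The tables in the class are
$$T(x,y)\propto u_xW_{xy}v_y,\qquad u,v\in\mathbb T,$$
and their factors are equivalent to
$$T_1\sim u\odot Wv,\qquad T_2\sim v,\qquad T_3\sim v\odot W^\top u,\qquad T_4\sim u.$$

Both $W$ and $W^\top$ act injectively on $\mathbb T$. So every pair of factors, except possibly $(T_1,T_3)$, determines $(u,v)$. Suppose two tables $T,T'$ in the class have equal marginals. Since $\log T-\log T'$ is a function of $x$ plus a function of $y$,
$$\sum_{x,y}(T-T')(\log T-\log T')=0.$$
Every summand is nonnegative, so $T=T'$. Thus (W2) holds with $D=1$.

*Passing to a group of small rank.* Consider $2M^2/\Delta$ tables in the class, on which each factor takes at most $M$ values. By (W2), $\Delta\ge2$. Let $\mathcal V$ be their set of values of $v$. Let $\mathcal U_1$ contain the values of $u$ that occur in at least $M/\Delta$ of the tables. These values account for at least $M^2/\Delta$ tables.

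The products $u\odot Wv$ take at most $M$ values on the tables. Apply Theorem A.2 to $\mathcal U_1$ and $W\mathcal V$. We obtain $\mathcal U_2\subseteq\mathcal U_1$, of size at least $\Delta^{-O(1)}M$, that generates a group of rank $O(\log\Delta)$.

The members of $\mathcal U_2$ account for at least $\Delta^{-O(1)}M^2$ tables, on which $v\odot W^\top u$ takes at most $M$ values. Apply Theorem A.2 to $W^\top\mathcal U_2$ and $\mathcal V$. We obtain $\mathcal U_3\subseteq\mathcal U_2$ such that $W^\top\mathcal U_3$ also generates a group of rank $O(\log\Delta)$, and
$$|\mathcal U_3|\ge\Delta^{-O(1)}M.\tag{2}$$
Consequently, one subgroup $\Gamma\subseteq\mathbb R_{>0}$ of rank $O_k(\log\Delta)$ contains all coordinate ratios of $u$ and of $W^\top u$, for all $u\in\mathcal U_3$.

*Bounding $\mathcal U_3$.* Fix $y$. For $u\in\mathcal U_3$, put $w=(W^\top u)_y/(W^\top u)_0\in\Gamma$. Then
$$\sum_xW_{xy}u_x-\sum_xW_{x0}\,w\,u_x=0.$$
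Partition these $2k$ terms into minimal vanishing subsums. Dividing such a subsum by the negative of one of its terms gives an equation covered by Theorem A.3. Its coefficients depend only on $W$ and on the indices of the terms, for which there are $O_k(1)$ choices.

Hence there is a set $\mathcal R$ of size $\Delta^{O_k(1)}$, independent of $u$, with the following property. If the positive term indexed by $x$ and the negative term indexed by $x'$ lie in the same subsum, then $wu_{x'}/u_x\in\mathcal R$.

Because $W$ is positive, every vanishing subsum contains terms of both signs. So each $x$ has such a partner $x'$. The map $x\mapsto x'$ has a cycle, of length $j\le k$. Multiplying around the cycle shows that $w^j$ is a product of $j$ members of $\mathcal R$. Since $w>0$, it has at most $k|\mathcal R|^k$ possible values.

This holds for each $y$, and these ratios determine $u\in\mathbb T$. Thus $|\mathcal U_3|\le\Delta^{O_k(1)}$. With (2), we get $\Delta\ge M^\eta$ for some $\eta=\eta(k)\in(0,1]$. This is (W3) with $D=2$, and Lemma A.1 proves (1). ∎

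### A.2 Proof for Theorem 5.2

Fix $i$ and a triple $(X,Y,\mathbf A)$ with $|\mathbf A|\le b-1$. We define two events concerning domain $i$.

- $\mathcal E$: we have $Pa(Y)\subseteq\mathbf A\cup\{X\}$, and no member of $\mathbf A\cup\{X\}$ is a descendant of $Y$.
- $\mathcal E^+$: the event $\mathcal E$ holds, $X\in Pa(Y)$, and
$$P(x\mid\mathbf A=\mathbf 0)\ \propto\ \theta_X(x\mid\mathbf 0)\prod_{Z\in\mathbf A:\ X\in Pa(Z)}\theta_Z(0\mid x,\mathbf 0).\tag{3}$$

The next lemma says that the wrong direction rarely has strong evidence on $\mathcal E$, while the right direction usually has it on $\mathcal E^+$.

**Lemma A.4.** *Let $K\ge m^{b+1}$, $t=\alpha^{-c_0/2}$ and $\beta=\sqrt L\,\alpha^{c_0/8}$. Then*
$$\Pr\big(\mathcal E,\ \operatorname{ev}(Y\to X\mid\mathbf A)\ge t\big)\le3\beta,\tag{4}$$
$$\Pr\big(\mathcal E^+,\ \operatorname{ev}(X\to Y\mid\mathbf A)\le t\big)\le(3+4C_0)\beta+2m^{b+1}/K.\tag{5}$$

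*Proof.* Write $\ell_j=T^{(i)}_j$. On $\mathcal E$, the label $\ell_2$ is a function of $\theta_Y$. The label $\ell_1$ is a function of $\theta_{-Y}$, because $Y$ is not an ancestor of $\mathbf A\cup\{X\}$. Pushing forward $\rho_Y$ and $\pi_Y$ gives weights $p_1,p_2$ with
$$\Pr(\mathcal E,\ell_1=a,\ell_2=a')\le Lp_1(a)p_2(a').$$

Let $\mathcal E'\subseteq\mathcal E$ be an event determined by domain $i$, and let $\mathcal Q$ be the set of quadruples possible on it. For fixed weights $q_3,q_4$ and $z>0$, it follows that
$$\Pr(\mathcal E',\ q_3q_4\ge zp_1p_2)\le\frac L{\sqrt z}\sum_{\mathcal Q}\sqrt{p_1p_2q_3q_4}.\tag{6}$$
Here each weight is evaluated at its own label. By independence of the domains, $q_3$ and $q_4$ may depend on the other domains.

We also have, for $j=1,2$,
$$\Pr\big(I_j+1<\beta Kp_j(\ell_j)\big)\le\beta.\tag{7}$$
Indeed, in any sample at most $\sum_a\beta Kp_j(a)\le\beta K$ domains have this property, and the domains are exchangeable.

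*Proof of (4).* For $j=3,4$, let $q_j(a)$ be $1/K$ times the number of other domains with $j$-th label $a$. Outside the two events in (7),
$$\operatorname{ev}(Y\to X\mid\mathbf A)\le\frac{q_3q_4}{\beta^2p_1p_2}.$$
Each of $(\ell_1,\ell_2)$ and $(\ell_3,\ell_4)$ determines the quadruple, so the sum in (6) is at most one by Cauchy–Schwarz. Taking $z=t\beta^2$ bounds the probability by $2\beta+L/(\beta\sqrt t)=3\beta$.

*Proof of (5).* On $\mathcal E^+$, the table is invertible. By (3), it is determined by the mechanisms of $\mathbf A\cup\{X,Y\}$, so it has at most $m^{b+1}$ possible values. Also by (3), the value of $\ell_1$ together with $\theta_{-X}$ determines the reference row of $X$. Assumption 4.2 therefore gives
$$\Pr(\mathcal E^+,\ell_1=a)\le\alpha\quad\text{for every }a.\tag{8}$$

We discard three parts of $\mathcal E^+$.

- The part where $p_1(\ell_1)>\sqrt\alpha$. There are at most $\alpha^{-1/2}$ such labels, so by (8) its probability is at most $\sqrt\alpha\le\beta$.
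- The part where $I_1=0$ or $I_2=0$. In any sample, at most $2m^{b+1}$ domains satisfy $\mathcal E^+$ and have an unshared first or second label. Its probability is thus at most $2m^{b+1}/K$.
- The two events in (7), of total probability at most $2\beta$.

On the remainder, $I_1I_2\ge\beta^2K^2p_1p_2/4$. For $j=3,4$ and each label $a$ possible on $\mathcal E^+$, put
$$q_j(a)=\frac{1+\#\{i'\ne i:\ T_j^{(i')}=a\}}{2K}.$$
These are weights because $K\ge m^{b+1}$. On the remainder,
$$\operatorname{ev}(X\to Y\mid\mathbf A)\ge\frac{\beta^2p_1p_2}{16q_3q_4}.$$

Apply (6) with $\mathcal E'=\mathcal E^+\cap\{p_1(\ell_1)\le\sqrt\alpha\}$ and $z=\beta^2/(16t)$. After setting the larger values of $p_1$ to zero, Theorem 3.2 bounds the sum by $C_0\alpha^{c_0/2}$. The remaining probability is at most $4L\sqrt t\,C_0\alpha^{c_0/2}/\beta=4C_0\beta$. ∎

*Proof of Theorem 5.2.* We may assume $K\ge m^{b+1}$, since otherwise the bound is trivial. There are at most $n^2R$ triples. By a union bound, it suffices to show that the algorithm is correct when none of the events in (4) and (5) occurs.

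Suppose inductively that $\mathbf U$ is ancestral in $\mathcal G=\mathcal G^{(i)}$. Screening has two properties.

- (S1) The Markov blanket of $X$ in $\mathcal G[\mathbf U]$ screens $X$ in $\mathbf U$.
- (S2) If $Y$ is a sink of $\mathcal G[\mathbf U]$, every set $\mathbf B$ that screens $Y$ in $\mathbf U$ contains $Pa(Y)$.

The first is the Markov property. For the second, take $\mathbf Z=Pa(Y)\setminus\mathbf B$. Then $P(Y\mid\mathbf B,\mathbf Z)=\theta_Y$, which depends on every parent by Assumption 4.1.

Let $Y$ be a sink of $\mathcal G[\mathbf U]$. For every screening set $\mathbf B$ and every $X\in\mathbf B$, the triple $(X,Y,\mathbf B\setminus\{X\})$ satisfies $\mathcal E$. Hence $s(Y)<t$.

Now let $X$ have a child in $\mathbf U$. Fix a topological order, and let $Y$ be its last child in $\mathbf U$. Let $\mathbf B$ be the Markov blanket of $X$ in $\mathcal G[\mathbf U]$, and put $\mathbf A=\mathbf B\setminus\{Y\}$. The set $\mathbf A\cup\{X\}$ contains $Pa(Y)$, and all its members precede $Y$. So $\mathcal E$ holds.

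The members of $\mathbf U$ that precede $Y$ form an ancestral set containing $\mathbf A\cup\{X\}$. The Markov blanket of $X$ in that set is contained in $\mathbf A$, which gives (3). Thus $\mathcal E^+$ holds and $s(X)>t$.

The algorithm therefore selects a sink. By (S1) and (S2), its unique smallest screening set is its parent set. Removing a sink keeps $\mathbf U$ ancestral, which completes the induction. ∎

### A.3 Proof for Theorem 5.4

The *rounded label* of a binary factor replaces each of its log-odds $z$ by $\lfloor(z+\omega)/\varepsilon\rfloor$. The next lemma does not use Theorems A.2 and A.3.

**Lemma A.5.** *There is an absolute constant $C_1$ with the following property. Let $\tau_0,\gamma\in(0,1/2]$. Consider a finite set of $2\times2$ tables whose entries and absolute determinants are at least $\tau_0$. Suppose their factors $T_2$ are pairwise equal or at least $\gamma$ apart in maximum norm. If $0<\varepsilon\le(\gamma\tau_0)^{C_1}$, then for every $\omega$ their rounded quadruples can be partitioned to satisfy (W1)–(W3) with $D=\tau_0^{-C_1}$ and $\eta=1/9$.*

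*Proof.* Choose one representative table for each quadruple. Write
$$T(x,y)\propto e^{ux+vy+\kappa xy},\qquad \varphi_\kappa(z)=\log\frac{1+e^{z+\kappa}}{1+e^z}.$$
The log-odds of the four factors are
$$u+\varphi_\kappa(v),\qquad(v,\ v+\kappa),\qquad v+\varphi_\kappa(u),\qquad(u,\ u+\kappa).$$
We have $|u|,|v|\le\log(1/\tau_0)$ and $\tau_0\le|\kappa|\le2\log(1/\tau_0)$. The function $\varphi_\kappa$ is monotone, and it is 1-Lipschitz in $z$ and in $\kappa$. Its derivative is the difference of the logistic function at $z+\kappa$ and at $z$. On the range of $u$ and $v$, therefore,
$$\tau_0^{O(1)}\le|\varphi_\kappa'|\le1-\tau_0^{O(1)}.\tag{9}$$

*Conditions (W1) and (W2).* Define the classes by $\lfloor\kappa/\varepsilon\rfloor$. A second or fourth label determines $\kappa$ up to $O(\varepsilon)$, which gives (W1).

Now fix a class and the value $\kappa$ of one of its members, and write $\varphi=\varphi_\kappa$. The four labels determine, respectively,
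$$u+\varphi(v),\qquad v,\qquad v+\varphi(u),\qquad u$$
up to $O(\varepsilon)$. By (9), any two of these determine $(u,v)$ up to $\tau_0^{-O(1)}\varepsilon$. The pair consisting of the first and third uses the upper bound in (9), and the other pairs need at most the lower bound. This gives (W2) with some $D_0=\tau_0^{-O(1)}$.

*Many separated triples.* Let $\mathcal S$ be a nonempty subset of the class with at most $M$ labels in each position. Put $r=|\mathcal S|/(2D_0M)$.

Equal second labels come from equal factors $T_2$. Distinct second labels come from factors at least $\gamma$ apart, so one of their log-odds differs by at least $4\gamma$. Their values of $\kappa$ differ by less than $\varepsilon$. Hence the values of $v$ form a $\gamma$-separated set $\mathcal V$ of size at most $M$.

Call a fourth label *rich* if it occurs in at least $D_0r$ members of $\mathcal S$. At least half of $\mathcal S$ has a rich fourth label. So some first label occurs in at least $D_0r$ such quadruples. By (W2), we can choose at least $r$ of them with distinct values of $v$.

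On the chosen quadruples, $u+\varphi(v)$ is constant up to $O(\varepsilon)$. By (9), their values of $u$ form a $\gamma_1$-separated set $\mathcal U$ of size at least $r$, where $\gamma_1=\gamma\tau_0^{O(1)}$. By (W2) again, the fourth label of each $u\in\mathcal U$ occurs with at least $r$ values of $v$.

It follows that there are sets $Z_1,Z_3\subset\mathbb R$ of size at most $M$, and at least $r^3$ triples $(u,v,v')\in\mathcal U\times\mathcal V^2$, such that
$$u+\varphi(v)=z_1+O(\varepsilon),\qquad v'+\varphi(u)=z_3+O(\varepsilon).\tag{10}$$
Here $z_j$ is the point of $Z_j$ nearest to the left side, with ties broken downward.

*Counting the triples.* Split each $Z_j$ into at most $2M^{2/3}$ consecutive blocks of size at most $2M^{1/3}$. For fixed $(v,v')$, list the triples by increasing $u$. Both $z_1$ and $z_3$ are monotone along the list. So all but at most $4M^{2/3}$ triples in the list have a successor $(\tilde u,v,v')$ whose points $\tilde z_1,\tilde z_3$ lie in the same two blocks.

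For each such triple, record $(z_1,z_3,\tilde z_1,\tilde z_3)$. There are at most $4M^{8/3}$ possible records. We claim that each arises from at most two triples.

Put $d=\tilde z_1-z_1$. By (10), $d=\tilde u-u+O(\varepsilon)\ge\gamma_1/2$, and
$$\varphi(u+d)-\varphi(u)=\tilde z_3-z_3+O(\varepsilon).\tag{11}$$
Direct calculation gives
$$e^{\varphi(u+d)-\varphi(u)}=1+\frac{(e^\kappa-1)(e^d-1)}{H(u)},\qquad H(u)=e^{-u}+e^d+e^\kappa+e^{\kappa+d+u}.$$
The numerator has absolute value at least $(\gamma\tau_0)^{O(1)}$. Both $H$ and the left side are at most $\tau_0^{-O(1)}$. So (11) determines $H(u)$ up to $(\gamma\tau_0)^{-O(1)}\varepsilon$.

However, $H''\ge\tau_0$. For any three points of $\mathcal U$, the value of $H$ at the middle one lies at least $\tau_0\gamma_1^2/2$ below the chord through the other two. If $C_1$ is large, at most two points of $\mathcal U$ can therefore satisfy (11). Given $u$ and the record, (9), (10) and the separation of $\mathcal V$ determine $v$ and $v'$. This proves the claim.

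Hence $r^3\le4M^{8/3}+8M^{8/3}$. Thus $|\mathcal S|\le5D_0M^{17/9}$, which is (W3). ∎

*Proof of Theorem 5.4.* First fix $\omega$, and suppose the algorithm uses the rounded labels of the true factors. The proof of Lemma A.4 applies with three changes.

1. *The sum used for (4).* Changing the log-odds of $T_1,T_2$ by at most $\varepsilon$ changes each $\log T(x,y)$ by at most $2\varepsilon$. It therefore changes the log-odds of $T_3,T_4$ by at most $4\varepsilon$, and conversely. Each of $(\ell_1,\ell_2)$ and $(\ell_3,\ell_4)$ thus determines the quadruple up to $O(1)$ choices, so the sum is $O(1)$.
2. *Inequality (8).* By (3), the log-odds of $T_1$ equals the log-odds of the reference row of $X$ plus a function of $\theta_{-X}$. Distinct reference rows have log-odds more than $\varepsilon$ apart. So the rounded label and $\theta_{-X}$ still determine the row.
3. *The sum used for (5).* On $\mathcal E^+$, (3) gives $T_1(x)\ge\tau^b$. The entries and the absolute determinant of $T$ are therefore at least $\tau_0=\tau^{2b+1}$. Assumption 5.3 separates the factors $T_2$. Lemmas A.5 and A.1 then replace Theorem 3.2, with $c_0=1/144$ and $C_0=\tau^{-O(b)}$.

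This gives the stated error bound without the term $\delta$. It remains to control the sampling error.

Every configuration of $j$ variables has probability at least $\tau^j$, as one sees by conditioning in topological order. Put $\xi=\delta\varepsilon/(24Kn^2R)$. Apply Hoeffding's inequality to all configurations of at most $2b+1$ variables in all domains. For the stated $N$, with probability at least $1-\delta/2$, every log-odds used by the algorithm is estimated within $\xi$ and every conditional probability within $\tau/16$.

The algorithm rounds at most $6Kn^2R$ log-odds. Over the choice of $\omega$, each true value lies within $\xi$ of a rounding boundary with probability at most $2\xi/\varepsilon$. Except with a further probability $\delta/2$, all estimated labels therefore equal the true rounded labels.

Finally, the empirical screening test accepts every true independence, so (S1) holds. Suppose $\mathbf B$ omits a parent of a sink $Y$, and take $\mathbf Z=Pa(Y)\setminus\mathbf B$. At $\mathbf B=\mathbf 0$, two values of $P(Y=1\mid\mathbf B,\mathbf Z)$ differ by at least $\tau$. One of them differs from $P(Y=1\mid\mathbf B=\mathbf 0)$ by at least $\tau/2$, so the test rejects and (S2) holds.

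The induction in Section A.2 uses no other property of screening. The algorithm enumerates $O(n^2R^2)$ screening tests and $O(Kn^2R)$ comparisons, each involving at most $2^{2b+1}\le2R^2$ configurations (taking $b\le n$). This gives the running time. ∎

### A.4 Proof for Proposition 6.1

*Part 1.* Choose invertible tables $T^1,\dots,T^h$ on which each of the four factors takes $h$ distinct values. Draw $(i,j)$ uniformly from $[h]^2$. With probability $1/2$, use $X\to Y$ with mechanisms $(T_1^i,T_2^j)$. Otherwise use $Y\to X$ with mechanisms $(T_3^i,T_4^j)$.

Then $\alpha=1/(2h)$, and uniform weights on the two libraries give $L=2$. Each $T^i$ arises with probability $1/(2h^2)$ under each graph. The other domains are independent of the given one. So even a procedure that knows the population errs with probability at least $h/(2h^2)=\alpha$.

*Part 2.* Let $P(x,y)\propto e^{ux+vy+xy}$, with $(u,v)$ uniform on $[h]^2$, and declare $X\to Y$ in every domain. The mechanism of $Y$ is equivalent to $v$. Given $v$, the distribution of $X$ is uniform over $h$ values, so $\alpha=1/h$.

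The libraries have sizes at most $h^2$ and $h$, and each domain has probability $h^{-2}$. Uniform weights therefore give $L=h$. By symmetry, declaring $Y\to X$ gives the same parameters and the same law of $P$.

*Part 3.* Let $X$ be a uniform bit. Obtain $Y$ by flipping $X$ with a probability chosen uniformly from $h$ values in $(0,1/2)$. Exchanging $X$ and $Y$ leaves every domain distribution unchanged. ∎
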